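# THE DETERMINISTIC COST OF UNKNOWN OPERATOR NORMS IN GENERALIZED SPLIT COMMON NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Jackreece solve the generalized split common null point problem on a chain of $N$ Hilbert spaces without using operator norms, at a cost of $N(N-1)$ operator applications per iteration. We show that quadratic growth in $N$ is unavoidable for deterministic methods in unrestricted dimension, when the residual at each stage is divided by the norm of the composite operator leading to that stage. If these composite norms are known, relative accuracy $\varepsilon$ takes $\Theta(N/\varepsilon)$ applications. If they are unknown and $N\ge\varepsilon^{-2/3}$, it takes $\Theta(N^2\varepsilon^{-2/3})$. If they are known within a factor $\Lambda$ and $N\ge(\Lambda/\varepsilon)^{4/3}$, it takes $\Theta(N/\varepsilon+N(\Lambda/\varepsilon)^{2/3})$. The upper bounds are attained by explicit resolvent algorithms.

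2020 *Mathematics Subject Classification.* 47H05, 47J25, 68Q17, 90C25.

*Key words and phrases.* Operator norm, split common null point problem, self-adaptive step size, lower bound.

## 1. Introduction

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The *split feasibility problem* of Censor and Elfving [8] asks for a point of one closed convex set whose image under $T$ lies in another. Byrne's CQ method [4] solves it with a step size that depends on $\|T\|$, and López et al. [15] removed this dependence. Replacing the sets by zero sets of maximal monotone operators gives the split common null point problem [5].

Reich and Tuyen [19] extended the problem to a chain. Let $A_i$ be maximal monotone on $H_i$ for $1\le i\le N$, and let $T_i:H_i\to H_{i+1}$ be bounded and linear. Put
$$L_1=I,\qquad L_i=T_{i-1}\cdots T_1,\qquad \lambda_i=\|L_i\|.$$
The *generalized split common null point problem* is to
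$$\text{find } x^*\in H_1 \text{ such that } 0\in A_i(L_ix^*),\quad i=1,\dots,N. \tag{1.1}$$

Ezeora and Jackreece [12] proposed an inertial algorithm for (1.1) whose step sizes involve no operator norms. With $r_i=(I-J_1^{A_i})L_ix\neq0$, the midpoint of their step size interval gives the step
$$x^+=x-\frac{\|r_i\|^2}{\|L_i^*r_i\|^2}L_i^*r_i,\qquad\text{for which}\qquad \|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{\|r_i\|^2}{\lambda_i^2}. \tag{1.2}$$
The inequality follows from $\langle r_i,L_i(x-x^*)\rangle\ge\|r_i\|^2$. The quantity that these steps control is therefore
$$\operatorname{Res}(x)=\Big(\frac1N\sum_{i=1}^N\frac{\|(I-J_1^{A_i})L_ix\|^2}{\lambda_i^2}\Big)^{1/2}. \tag{1.3}$$
Its square is the stopping function TOL of [12], with each stage measured on its own scale. It does not depend on the units used in $H_2,\dots,H_N$.

A weighted sum $\sum_i\gamma_iL_i^*r_i$ can be computed with $2(N-1)$ applications of the $T_i$ and $T_i^*$. The self-adaptive step sizes need each $L_i^*r_i$ separately, and one iteration of [12] uses $N(N-1)$ applications. If $\|x^*\|\le R$ and we start at $0$, averaging the steps (1.2) over $i$ produces an iterate with $\operatorname{Res}\le\varepsilon R$ within $O(N^2\varepsilon^{-2})$ applications.

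Our goal is to determine how far this cost can be reduced. Let $N\ge16$ and $\varepsilon\le1/30$. For deterministic methods in unrestricted dimension, we prove that the optimal number of applications has the following order.

| Information on the $\lambda_i$ | Range | Optimal order |
|---|---|---|
| exact values | all $N,\varepsilon$ | $N/\varepsilon$ |
| known within a factor $\Lambda$ | $N\ge(\Lambda/\varepsilon)^{4/3}$ | $N/\varepsilon+N(\Lambda/\varepsilon)^{2/3}$ |
| known within a factor $\Lambda\ge N^2$ | $N\ge\min\{\varepsilon^{-2/3},\log_N\Lambda\}$ | $N/\varepsilon+N^2\min\{\varepsilon^{-2/3},\log_N\Lambda\}$ |
| none | $N\ge\varepsilon^{-2/3}$ | $N^2\varepsilon^{-2/3}$ |

Thus, on long chains, $\varepsilon^{-2}$ can be improved to $\varepsilon^{-2/3}$ and no further. No deterministic use of inertia, memory or line search removes the factor $N^2$. Determinism and the stagewise scaling in (1.3) are both essential (Remark 4.2).

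We now describe the closest earlier work. For a single operator, accelerated and primal-dual methods adapt to an unknown norm by backtracking [18, 16]. The lower bound of order $1/\varepsilon$ for one linear equation is due to Nemirovsky [17]; see [11] for recent matrix-vector lower bounds. Many unknown scales are handled by random probes in [3] and by multidimensional backtracking in [13]. Our count $N\log_N\Lambda$ of rejected steps is the volume argument of [13].

The order $N\varepsilon^{-2/3}$ appears in Carmon et al. [7] for minimizing a maximum of $N$ separately queried functions. From [7, 21] we take the idea of a hard instance revealed in rounds, and from [6, 7] the ideas of short phases and damping. In our setting all constraints can be evaluated together, so the obstruction must come from the unknown scales. Lemma 3.4, which transfers lower bounds from one operator to a chain, is related in spirit to a communication bound over $\mathbb F_2$ in [14].

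Section 2 describes the model and two elementary lemmas. Section 3 contains the algorithms and the lower bounds. Section 4 treats feasibility problems, and Section 5 illustrates the bounds.

## 2. Preliminaries

Throughout, $N\ge16$, $0<\varepsilon\le1/30$ and $1\le\Lambda\le\infty$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 2.1.** An *instance* is a problem (1.1) with all $\lambda_i>0$, together with $R>0$ such that some solution $x^*$ has $\|x^*\|\le R$. If $\Lambda<\infty$, it also includes numbers $\kappa_i$ with $\kappa_i\le\lambda_i\le\Lambda\kappa_i$.

A *method with budget $Q$* is a deterministic procedure that knows the spaces, the $A_i$, $R$, $\varepsilon$, $\Lambda$ and the $\kappa_i$, if present. It makes at most $Q$ adaptive *calls*, each returning one vector $T_iv$ or $T_i^*v$, and then outputs $x\in H_1$.

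We write $\mathcal Q=\mathcal Q(N,\Lambda,\varepsilon)$ for the least budget that guarantees $\operatorname{Res}(x)\le\varepsilon R$ on all instances. It is nondecreasing in $\Lambda$.

A *forward pass* computes all $L_ix$. A *backward pass* computes $\sum_iL_i^*y_i=y_1+T_1^*(y_2+T_2^*(\cdots))$. Each takes $N-1$ calls.

**Lemma 2.2** ([1]). *Let $A$ be maximal monotone, $0\in Ap$, $\beta>0$ and $J_\beta^A=(I+\beta A)^{-1}$. Then $I-J_\beta^A$ is nonexpansive, and $y=J_\beta^Av$ satisfies*
$$(v-y)/\beta\in Ay,\qquad \langle v-y,y-p\rangle\ge0,\qquad \|v-y\|^2+\|y-p\|^2\le\|v-p\|^2.$$

**Lemma 2.3.** *With $A,p,\beta$ as above, let $\|v_t-p\|\le\delta$ for $t=1,\dots,n$. Then the mean $\bar y$ of the points $y_t=J_\beta^Av_t$ satisfies $\|\bar y-J_1^A\bar y\|\le\delta\sqrt{2/\beta}$.*

*Proof.* Put $q=J_1^A\bar y$. Monotonicity gives
$$\langle\bar y-q,y_t-q\rangle\le\beta^{-1}\langle v_t-y_t,y_t-q\rangle\le2\delta^2/\beta,$$
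because $\|v_t-y_t\|$, $\|y_t-p\|$ and $\|q-p\|$ are at most $\delta$. Average over $t$. □

## 3. Main contributions

### 3.1. Algorithms

Both algorithms use a predictor-corrector step in the style of Chen and Teboulle [9]. Fix $\eta\in(0,1/2]$ and put $\beta=32N/(\eta\varepsilon)^2$.

The state consists of $x\in H_1$, vectors $z_i\in H_i$ and estimates $0\le\ell_i\le\lambda_i$, with $z_i=0$ whenever $\ell_i=0$. Initially $x=0$ and all $z_i=0$. For $\ell_i>0$ put $\omega_i=\eta^2/(N\ell_i^2)$, and define
$$V=\|x-x^*\|^2+\sum_{\ell_i>0}\omega_i\|z_i\|^2 .$$
Initially $V\le R^2$, and raising an estimate never increases $V$.

A *trial* on a set $\mathcal I\subset\{i:\ell_i>0\}$ computes
$$
\begin{aligned}
w&=x-\sum_{i\in\mathcal I}\omega_iL_i^*z_i,\\
y_i&=J_\beta^{A_i}(z_i+L_iw),\qquad z_i^+=z_i+L_iw-y_i\qquad(i\in\mathcal I),\\
x^+&=x-\sum_{i\in\mathcal I}\omega_iL_i^*z_i^+,\qquad v=w-x^+ .
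\end{aligned}\tag{3.1}
$$
The trial is *accepted* if $\sum_{\mathcal I}\omega_i\|L_iv\|^2\le\|v\|^2$. In that case $x$ and $z_i$, $i\in\mathcal I$, are replaced by $x^+$ and $z_i^+$. Otherwise it is *rejected*, and the only change is $\ell_i\leftarrow\max\{\ell_i,\|L_iv\|/\|v\|\}$ for $i\in\mathcal I$. A trial takes four passes and preserves $\ell_i\le\lambda_i$.

**Lemma 3.1.** *An accepted trial decreases $V$ by at least $\|w-x\|^2$. If a rejected trial multiplies $\ell_i$ by $\tau_i$, then*
$$\sum_{\mathcal I}(\tau_i^2-1)\ge\frac{3N}{4\eta^2}\qquad\text{and}\qquad\prod_{\mathcal I}\tau_i^2\ge3N.$$

*Proof.* Let $\Sigma=\sum_{\mathcal I}\omega_i\|z_i^+-z_i\|^2$. By Lemma 2.2, $\langle z_i^+,y_i-L_ix^*\rangle\ge0$. Hence
$$\sum_{\mathcal I}\omega_i(\|z_i^+\|^2-\|z_i\|^2)=2\sum_{\mathcal I}\omega_i\langle z_i^+,L_iw-y_i\rangle-\Sigma\le2\langle x-x^+,w-x^*\rangle-\Sigma .$$
Also,
$$\|x^+-x^*\|^2-\|x-x^*\|^2=-2\langle x-x^+,x^+-x^*\rangle-\|x-x^+\|^2.$$
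Adding, we find that the change in $V$ is at most $\|v\|^2-\|w-x\|^2-\Sigma$. In an accepted trial,
$$\|v\|^2=\sum_{\mathcal I}\omega_i\langle z_i^+-z_i,L_iv\rangle\le\Sigma^{1/2}\|v\|,$$
which proves the first claim.

In a rejected trial, $\sum_{\mathcal I}\tau_i^2>N/\eta^2$, while $|\mathcal I|\le N/(4\eta^2)$. Finally, $\prod\tau_i^2\ge\sum(\tau_i^2-1)$ because all $\tau_i\ge1$. □

As long as $V\le R^2$, we have
$$\frac1N\sum_i\frac{\|z_i\|^2}{\lambda_i^2}\le\frac{R^2}{\eta^2},\tag{3.2}$$
and accepted trials have $\|w-x^*\|\le2R$. So in an accepted trial the argument of $J_\beta^{A_i}$ lies within $2\sqrt N\lambda_iR/\eta$ of $L_ix^*$. The same is true of $L_ix$ at any time. If $\bar y_i$ is a mean of values of $J^{A_i}_\beta$ at such arguments, then Lemmas 2.2 and 2.3 give, for every $\bar w\in H_1$,
$$\operatorname{Res}(\bar w)\le\Big(\frac1N\sum_i\frac{\|L_i\bar w-\bar y_i\|^2}{\lambda_i^2}\Big)^{1/2}+\frac{\varepsilon R}2.\tag{3.3}$$
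Below, $\bar w$ and $\bar y_i$ are the means of $w$ and $y_i$ over all accepted trials.

**Theorem 3.2.** *Let $\Lambda<\infty$. Start with $\ell_i=\kappa_i$ and perform trials on $\mathcal I=\{1,\dots,N\}$ until $n=\lceil2/(\eta\varepsilon)\rceil$ have been accepted. Then $\operatorname{Res}(\bar w)\le\varepsilon R$. For a suitable $\eta$, the number of calls is at most*
$$CN\big(\varepsilon^{-1}+\min\{(\Lambda/\varepsilon)^{2/3},\,N\log_N\Lambda\}\big).$$

*Proof.* At the end, $z_i=n(L_i\bar w-\bar y_i)$, so (3.2) and (3.3) give the accuracy.

We always have $\sum(\ell_i/\kappa_i)^2\le N\Lambda^2$ and $\prod(\ell_i/\kappa_i)^2\le\Lambda^{2N}$. By Lemma 3.1, there are at most $\min\{\frac43\eta^2\Lambda^2,\,2N\log_N\Lambda\}$ rejections. Take the better of $\eta=\min\{1/2,(\varepsilon\Lambda^2)^{-1/3}\}$ and $\eta=1/2$. □

Next, we remove all dependence on $\Lambda$ by suspending a constraint whose estimate grows quickly. The resulting errors are summable on the final scale of that constraint.

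Let $\eta=1/2$, $m=\lceil\varepsilon^{-1/3}\rceil$ and $n=\lceil24/\varepsilon\rceil$. Start with all $\ell_i=0$, and repeat the following *phase* until $n$ trials have been accepted.

1. Record $(x^0,z^0)=(x,z)$ and compute $y_i^0=J_\beta^{A_i}L_ix^0$. Set $\ell_i\leftarrow\max\{\ell_i,\|L_ix^0-y_i^0\|/R\}$ and record $\ell_i^0=\ell_i$.
2. Perform trials on $\mathcal I=\{i:\ell_i<m\ell_i^0\}$, recomputing $\mathcal I$ before each one. In an accepted trial put $y_i=y_i^0$ for $i\notin\mathcal I$. Call an accepted trial *long* if $\|w-x\|>R/m$ or $\|x^+-x^0\|>R/m$. Stop after an accepted trial that is long, or is the $m$th accepted in the phase, or is the $n$th accepted overall.
3. Let $d_i$ be the sum of $L_iw-y_i^0$ over those accepted trials of the phase in which $i\notin\mathcal I$. Set $\ell_i\leftarrow\max\{\ell_i,\|d_i\|/(4R)\}$. Replace $(x,z)$ by $\frac12\big((x,z)+(x^0,z^0)\big)$.

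**Theorem 3.3.** *This algorithm uses no information on the norms. It achieves $\operatorname{Res}(\bar w)\le\varepsilon R$ with at most $CN(\varepsilon^{-1}+N\varepsilon^{-2/3})$ calls.*

*Proof.* **Step 1: the bounds $\ell_i\le\lambda_i$ and $V\le R^2$ persist.** Item 1 preserves them, because $\|L_ix^0-y_i^0\|\le\|L_i(x^0-x^*)\|\le\lambda_iR$. Item 2 preserves them by Lemma 3.1.

Every accepted trial starts with $\|x-x^0\|\le R/m$. It has $\|w-x\|\le R/m$, unless it is the last of its phase, in which case $\|w-x\|\le R$. Thus $\sum\|w-x^0\|\le3R$ over the accepted trials of a phase. If $d_i\ne0$, then $m\ell_i^0\le\ell_i\le\lambda_i$ at the end of item 2, and so
$$\|d_i\|\le3R\lambda_i+mR\ell_i^0\le4R\lambda_i .$$
Hence item 3 preserves $\ell_i\le\lambda_i$.

Let $V^0$ and $V^1$ be the values of $V$ before and after item 2, and let $x^1$ be the point after item 2. By the parallelogram law, the phase ends with
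$$V\le\tfrac12(V^0+V^1)-\tfrac14\|x^1-x^0\|^2\le V^0.\tag{3.4}$$

**Step 2: accuracy.** Fix $i$ and consider the phases with $d_i\neq0$. The values of $\ell_i$ at the ends of successive such phases grow by factors of at least $m\ge2$. At the end of each, $\|d_i\|\le4R\ell_i$. Hence $\sum_{\rm phases}\|d_i\|\le8R\lambda_i$.

Item 3 halves the increment of $z_i$ in each phase, so at the end
$$n(L_i\bar w-\bar y_i)=2z_i+\sum_{\rm phases}d_i.$$
By (3.2) and (3.3), $\operatorname{Res}(\bar w)\le12R/n+\varepsilon R/2\le\varepsilon R$.

**Step 3: cost.** By (3.4) and Lemma 3.1, a phase ending in a long trial decreases $V$ by at least $R^2/(4m^2)$. So there are at most $4m^2+n/m+1$ phases.

Within a phase, at most $N$ rejections remove an index from $\mathcal I$. Every other rejection multiplies the nondecreasing quantity
$$\prod_{\ell_i^0>0}\min\{\ell_i/\ell_i^0,m\}^2\in[1,m^{2N}]$$
by at least $3N$. A phase therefore has at most $N+2N\log m/\log(3N)\le3N+m$ rejections. Here, for $m>3N$, we used that $(\log t)/t$ decreases on $[3,\infty)$.

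The total number of trials is at most
$$n+(4m^2+n/m+1)(3N+m)\le C(\varepsilon^{-1}+N\varepsilon^{-2/3}).$$
Item 1 adds one pass per phase. □

### 3.2. Lower bounds

A method may call the links of the chain in any order and at any vectors. We first show that, for a suitable factorization, this freedom gains only a constant factor over complete passes.

**Lemma 3.4.** *Let $X,Z$ be finite-dimensional Euclidean spaces and let $h\ge2$. Put $G_1=X$, $G_{h+1}=Z$ and $G_2=\dots=G_h=\mathbb R^{\dim X+\dim Z+Q}$. Let $\mathcal M$ be a deterministic procedure making at most $Q$ calls to linear maps $U_i:G_i\to G_{i+1}$ and their adjoints.*

*Then there is a deterministic procedure $\mathcal M'$, making at most $Q/\lfloor h/2\rfloor$ calls to a linear map $B:X\to Z$ and its adjoint, with the following property. Every $B$ has a factorization $B=U_h\cdots U_1$ on which $\mathcal M$ gives the same output as $\mathcal M'$ gives on $B$, and*
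$$\|U_i\cdots U_1\|^2\le1+\|B\|_F^2\quad(i<h),\qquad\|U_i\|\le1+2\|B\|_F\quad(i\le h).$$

*Proof.* **Step 1: the factorization.** We simulate $\mathcal M$. For each level $1\le i\le h+1$ we keep one ordered list, consisting of orthonormal vectors of $X$ and orthonormal vectors of $Z$. Denote their spans by $X_i$ and $Z_i$. Initially list $1$ is a basis of $X$, list $h+1$ is a basis of $Z$, and the other lists are empty. To *adjoin* a vector to $X_i$ or $Z_i$ is to append its normalized component orthogonal to that subspace, if this component is nonzero.

For $2\le i\le h$ we also keep a linear isometry $W_i:X_i\oplus Z_i\to G_i$. It sends each newly listed vector to a unit vector orthogonal to its previous range and to all vectors of $G_i$ submitted so far by $\mathcal M$. The dimension of $G_i$ allows this. Let $W_1$ and $W_{h+1}$ be the projections of $X\oplus Z$ onto $X$ and $Z$. After $\mathcal M$ stops, we complete every list to bases of $X$ and $Z$, extending $W_i$ by the same rule.

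For vectors $x\in X$ and $z\in Z$ of the completed list $i$, define $\Phi_i:X\to Z$ by
$$\langle\Phi_ix,z\rangle=\begin{cases}\langle Bx,z\rangle,& z\text{ precedes }x,\\0,&\text{otherwise.}\end{cases}$$
Then $\Phi_1=0$, $\Phi_{h+1}=B$ and $\|\Phi_i\|\le\|B\|_F$. Put
$$U_i=W_{i+1}\begin{pmatrix}I&0\\ \Phi_{i+1}-\Phi_i&I\end{pmatrix}W_i^* .$$
By induction, $U_i\cdots U_1x=W_{i+1}(x,\Phi_{i+1}x)$. This gives the factorization and the norm bounds.

**Step 2: answering calls.** The definition of $\Phi_i$ shows that, at any moment of the simulation,
$$\Phi_i(X_i)\subset Z_i,\qquad(B-\Phi_i)^*(Z_i)\subset X_i.\tag{3.5}$$
Both restricted maps are determined by the current list and by the values $\langle Bx,z\rangle$ on the current $X_i\times Z_i$. The rules below preserve $X_{i+1}\subset X_i$ and $Z_i\subset Z_{i+1}$.

For a call $U_iv$, the pair $W_i^*v=(x,z)$ is already determined and lies in $X_i\oplus Z_i$, because later extensions of $W_i$ are orthogonal to $v$. Adjoin $x$ to $X_{i+1}$. The answer is
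$$W_{i+1}\big(x,\ z+\Phi_{i+1}x-\Phi_ix\big).$$
For a call $U_i^*v$, write $W_{i+1}^*v=(x,z)\in X_{i+1}\oplus Z_{i+1}$ and adjoin $z$ to $Z_i$. The answer is
$$W_i\big(x+(B-\Phi_i)^*z-(B-\Phi_{i+1})^*z,\ z\big).$$
By (3.5), in both cases the argument lies in the current domain of the outer map. So every answer can be computed when it is requested, and it agrees with the final $U_i$.

**Step 3: counting.** Let $\mu=\lfloor h/2\rfloor+1$. At each level, $X_i\subset X_\mu$ or $Z_i\subset Z_\mu$. Hence $\mathcal M'$ obtains all required values $\langle Bx,z\rangle$ by applying $B$ or $B^*$ to each vector that enters list $\mu$ while $\mathcal M$ runs.

For $i<\mu$, there are at least $\dim X_{i+1}\ge\dim X_\mu$ calls to $U_i$. For $\mu\le i\le h$, there are at least $\dim Z_i\ge\dim Z_\mu$ calls to $U_i^*$. Thus $\lfloor h/2\rfloor(\dim X_\mu+\dim Z_\mu)\le Q$ when $\mathcal M$ stops. □

Now fix finite-dimensional spaces $X$ and $Z=Z^1\oplus\dots\oplus Z^p$, and a vector $b=(b_j)\in Z$. Call $B=(B_j):X\to Z$ *admissible* if all $\|B_j\|\le\Lambda$ and $Bx^*=b$ for some $\|x^*\|\le1$. Put
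$$\operatorname{err}(x)^2=\frac1p\sum_{j=1}^p\frac{\|B_jx-b_j\|^2}{\max\{1,\|B_j\|\}^2}.$$

**Lemma 3.5.** *Let $\Lambda<\infty$ and $p\le N/2$. Some deterministic procedure with at most $6\mathcal Q/N$ calls to $B$ and $B^*$ achieves $\operatorname{err}(x)\le5\varepsilon$ for every admissible $B$.*

*Proof.* Let $h=\lceil N/2\rceil$ and $\Gamma=\Lambda\sqrt{\dim Z}\ge\|B\|_F$. Let $P_j$ be the projection onto $Z^j$, and put $D_j=\frac12\big(P_j+\Gamma^{-1}(I-P_j)\big)$. Then
$$\|D_jB\|\le\tfrac12(\|B_j\|+1)\le\max\{1,\|B_j\|\}.$$
Assign blocks $j(i)$ cyclically to the stages $i=h+1,\dots,N$. Each block is used at least $N/(6p)$ times.

Given a factorization as in Lemma 3.4 with $Q=\mathcal Q$, set
$$T_1=\frac{U_1}{2\Gamma},\quad T_i=U_i\ \ (1<i<h),\quad T_h=2\Gamma D_{j(h+1)}U_h,\quad T_i=D_{j(i+1)}D_{j(i)}^{-1}\ \ (i>h).$$
Then $\|L_i\|\le1$ for $i\le h$, and $L_i=D_{j(i)}B$ for $i>h$. Add one coordinate to every space and let every $T_i$ act on it as the identity. Now $\lambda_i=1$ for $i\le h$, and $1\le\lambda_i\le\max\{1,\|B_{j(i)}\|\}\le\Lambda$ for $i>h$.

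Let $A_i=0$ for $i\le h$. For $i>h$, let $A_i$ be the normal cone of the point $(D_{j(i)}b,0)$. With $R=\kappa_i=1$ this is an instance, solved by $(x^*,0)$, and the data given to a method do not depend on $B$. Moreover,
$$\operatorname{Res}(x,t)^2\ge\frac1N\sum_{i>h}\frac{\|B_{j(i)}x-b_{j(i)}\|^2}{4\lambda_i^2}\ge\frac{\operatorname{err}(x)^2}{24}.$$
Each call to this chain needs at most one call to a factor $U_i$ or its adjoint. Apply Lemma 3.4 to an optimal method, noting that $\lfloor h/2\rfloor\ge N/6$. □

It remains to construct a hard $B$. The idea is to let a few large rows cancel the contribution of all other rows in every call to $B^*$.

**Definition 3.6.** A triple $(p,n,E)$, with positive integers $p,n$ and $E\ge1$, is *evasive* if there is a rule that receives arbitrary $q_1,\dots,q_n\in\mathbb R^p$ one at a time and returns $u_s\in\mathbb R^p$ after receiving $q_s$, such that:

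1. $u_s\perp q_1,\dots,q_s$ for every $s$;
2. $\sum_{s=1}^nu_s(j)^2\le E$ for every $j$;
3. $u_1(j)=\dots=u_n(j)=1$ for at least $p/2$ indices $j$.

The next proof uses vertex rounding as in [2] and a determinant potential as in [10].

**Lemma 3.7.** (i) *The triple $(8n^2,n,16n^2)$ is evasive.*

(ii) *If $t\ge2$ and $4n(1+\log_tp)\le p$, then $(p,n,4tp^2)$ is evasive.*

*Proof.* (i) Keep a set $O$ of untouched indices, initially all of them. At time $s$, take a vertex $\theta$ of the nonempty polytope
$$\Big\{\theta\in[0,1]^O:\ \sum_{j\in O}(1-4n\theta_j)q(j)=0\ \text{ for } q=\mathbf 1,q_1,\dots,q_s\Big\}.$$
At most $n+1$ of its coordinates are fractional, and at most $p/(4n)=2n$ equal $1$. Put $u_s=1-4n\theta$ on $O$ and $u_s=0$ elsewhere. Then remove the support of $\theta$ from $O$.

In total, at most $4n^2=p/2$ indices are removed. For every $j$, we have $\sum_su_s(j)^2\le n-1+(4n-1)^2\le16n^2$.

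(ii) Keep a subspace $M\subset\mathbb R^p$ and an index set $D$, initially $\{0\}$ and $\emptyset$. Write $\langle w,w'\rangle_D=\sum_{j\in D}w(j)w'(j)$. Let $G$ be the matrix of this form in an orthonormal basis of $M$, and let $\Delta=\det G$. Initially $\Delta=1$, and always $\Delta\le1$. A vector outside $M$ is *inserted* in two stages.

First, enlarge $M$ by this vector. In the enlarged space choose $w$ at distance $1$ from the old space and $D$-orthogonal to it. Choose $j$ with $w(j)^2\ge1/p$ and put it in $D$. We may compute the new determinant in the old basis extended by $w$. If $j$ was already in $D$, it equals $\Delta\|w\|_D^2$. Otherwise it is at least
$$\det\big(\operatorname{diag}(G,0)+aa^{\mathsf T}\big)=\Delta\,w(j)^2,$$
where $a$ lists the $j$th coordinates of the basis vectors. In both cases it is at least $\Delta/p$. In particular, $G$ remains positive definite.

Second, as long as some $j\notin D$ and $w\in M$ satisfy $w(j)^2>t\|w\|_D^2$, put $j$ in $D$. This multiplies $\Delta$ by $1+\max_{0\ne w\in M}w(j)^2/\|w\|_D^2>t$.

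It follows that $|D|\le k(1+\log_tp)$ after $k$ insertions.

At time $s$, insert $q_s$ if it is not in $M$. Then $|\sum_{j\notin D}w(j)|\le p\sqrt t\,\|w\|_D$ on $M$. So this functional is represented on $M$ by a vector $v$ supported in $D$, with $\|v\|\le p\sqrt t$. Put $u_s=\mathbf 1_{D^c}-v$. Then $u_s\perp M$ and $\|u_s\|^2\le2tp^2$.

Whenever $\sum_{s'\le s}u_{s'}(j)^2$ first reaches $2tp^2$, also insert the $j$th coordinate vector if it is not in $M$. All later $u_{s'}(j)$ then vanish, which gives property 2. This happens for at most $n$ indices, because $\sum_s\|u_s\|^2\le2ntp^2$. So there are at most $2n$ insertions, and $|D|\le p/2$. This gives property 3. □

**Theorem 3.8.** (i) *We always have $\mathcal Q\ge N/(90\varepsilon)$.*

(ii) *Let $(p,n,E)$ be evasive with $p\le N/2$, and let $K$ be an integer with $1\le K\le p/2$. Put $\sigma=15\varepsilon K^{3/2}$ and $\rho=\sqrt{20nE}$. If $\sigma\le1/2$ and $\sigma\rho^K\le\Lambda$, then $\mathcal Q>KnN/6$.*

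*Proof.* By monotonicity we may assume $\Lambda<\infty$. We construct $B$ while running the procedure of Lemma 3.5, adding idle calls if necessary. A *fresh* vector is a unit vector orthogonal to all previously chosen fresh vectors and to all vectors submitted so far in the same space.

(i) This is the classical construction [17], with $p=1$. Let $K=\lfloor6\mathcal Q/N\rfloor+1$, $X=Z=\mathbb R^{2K}$ and $e_0=0$. Put
$$Bx=\tfrac12\sum_{k=1}^K\langle x,e_k-e_{k-1}\rangle g_k,\qquad b=\tfrac12K^{-1/2}g_1 .$$
Choose a fresh $g_1$ in advance. Once call $k\le K-1$ has been submitted, choose fresh $e_k$ and $g_{k+1}$. This determines its answer. Finally choose $e_K$ fresh and orthogonal to the output.

The operator $B$ is admissible, with $x^*=K^{-1/2}\sum e_k$. The coordinates of the output's residual along $g_1,\dots,g_K$ sum to $-\frac12K^{-1/2}$. Hence $5\varepsilon\ge\operatorname{err}\ge1/(2K)$, and $6\mathcal Q/N\ge1/(10\varepsilon)-1\ge1/(15\varepsilon)$.

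(ii) Suppose that $6\mathcal Q/N\le Kn$. Take $X=\mathbb R^{2Kn+K+1}$ and $Z^j=\mathbb R^{Kn+K}$. Divide the calls into $K$ rounds of $n$ calls.

**Step 1: construction.** We choose disjoint sets $F_1,\dots,F_K\subset\{1,\dots,p\}$, one in each round.

At the start of round $k$, choose fresh $g_{k,j}\in Z^j$ and define $\iota_k:\mathbb R^p\to Z$ by $\iota_ku=\sum_ju(j)g_{k,j}$. Let $u_{k,0}$ be the indicator of the complement of $F_1\cup\dots\cup F_{k-1}$. Start a new run of the evasive rule.

At call $s$ of the round, give the rule $q_s=u_{k,0}\odot\iota_k^*y$ if the call is $B^*y$, and $q_s=0$ otherwise. Here $\odot$ is the coordinatewise product. Put $u_{k,s}=u_{k,0}\odot u_s$ and choose a fresh $f_{k,s}\in X$.

At the end of the round, choose a fresh $e_k\in X$, with $e_K$ also orthogonal to the output. Let $F_k$ consist of $\lfloor p/(2K)\rfloor$ indices with $u_{k,0}(j)=\dots=u_{k,n}(j)=1$. At least $p/2-(K-1)p/(2K)=p/(2K)$ such indices exist.

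With $e_0=0$ and $\sigma_k=\sigma\rho^{k-1}$, define $b=\sigma(2K)^{-1/2}\iota_1\mathbf 1$ and
$$Bx=\sum_{k=1}^K\sigma_k\,\iota_k\Big[\langle x,e_k\rangle u_{k,n}-\langle x,e_{k-1}\rangle u_{k,0}+\sqrt n\sum_{s=1}^n\langle x,f_{k,s}\rangle(u_{k,s-1}-u_{k,s})\Big].\tag{3.6}$$
The vector $b$ is fixed before the first call.

**Step 2: consistency.** Consider call $s$ of round $k$. If it is $Bx$, then $x$ is orthogonal to all vectors $e$ and $f$ chosen later. The remaining terms of (3.6) are already known.

If it is $B^*y$, then $\iota_l^*y=0$ for $l>k$, and
$$\langle\iota_k^*y,u_{k,s'}\rangle=\langle q_s,u_{s'}\rangle=0\qquad(s'\ge s).$$
So the coefficients of all vectors $e$ and $f$ not yet chosen vanish, and the other coefficients are known. In both cases we can answer consistently with the final $B$.

**Step 3: admissibility.** The unit vector
$$x^*=(2K)^{-1/2}\Big(\sum_ke_k+n^{-1/2}\sum_{k,s}f_{k,s}\Big)$$
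satisfies $Bx^*=b$, by telescoping in (3.6).

Write $B_jx=\sum_k\langle x,a_{k,j}\rangle g_{k,j}$. Property 2 of Definition 3.6 gives
$$\|a_{k,j}\|^2\le\sigma_k^2(E+1)(4n+1)\le10nE\sigma_k^2=\tfrac12\sigma_{k+1}^2 .$$
Therefore $\sum_{l\le k}\|a_{l,j}\|^2\le\sigma_{k+1}^2$. In particular, $\|B_j\|\le\sigma\rho^K\le\Lambda$.

**Step 4: the error.** If $j\in F_k$, then $a_{k,j}=\sigma_k(e_k-e_{k-1})$ and $a_{l,j}=0$ for $l>k$. Hence $\|B_j\|^2\le3\sigma_k^2$, and so $\max\{1,\|B_j\|\}\le\rho^{k-1}$.

For the output $x$, put $\xi_0=(2K)^{-1/2}$ and $\xi_k=\langle x,e_k\rangle$ for $k\ge1$. Then $\xi_K=0$. For $j\in F_k$, the component of $B_jx-b_j$ along $g_{k,j}$ is $\sigma_k(\xi_k-\xi_{k-1})$. Since $|F_k|\ge p/(4K)$,
$$\operatorname{err}(x)^2\ge\frac{\sigma^2}{4K}\sum_{k=1}^K(\xi_k-\xi_{k-1})^2\ge\frac{\sigma^2}{8K^3}>25\varepsilon^2 .$$
This contradicts Lemma 3.5. □

Finally, we combine the bounds.

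**Theorem 3.9.** *Let $N\ge16$, $0<\varepsilon\le1/30$ and $1\le\Lambda\le\infty$. Put*
$$\Psi=\frac1\varepsilon+\min\Big\{\Big(\frac\Lambda\varepsilon\Big)^{2/3},\ N(1+\log_N\Lambda),\ \frac N{\varepsilon^{2/3}}\Big\}.$$
*Then $\mathcal Q\le CN\Psi$. Conversely, $\mathcal Q\ge cN\Psi$ in each of the following cases:*

(a) $N\ge(\Lambda/\varepsilon)^{4/3}$;

(b) $\Lambda\ge N^2$ *and* $N\ge\min\{\varepsilon^{-2/3},\log_N\Lambda\}$;

(c) $\Lambda\le\varepsilon^{-1/2}$ *or* $N\le\varepsilon^{-1/3}$.

*Moreover, $\mathcal Q\ge cN\Psi/\log N$ whenever $\Lambda<N^2$.*

*Proof.* The upper bound follows from Theorems 3.2 and 3.3. Theorem 3.8(i) accounts for the term $1/\varepsilon$. It settles (c), and also any case below in which the chosen $n$ is zero. For the remaining cases we apply Theorem 3.8(ii).

For (a), use Lemma 3.7(i) with $K=1$ and $n=\lfloor(\Lambda/(270\varepsilon))^{2/3}\rfloor$. Then $8n^2\le N/2$ and $\sigma\rho=15\sqrt{320}\,\varepsilon n^{3/2}\le\Lambda$.

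For (b), use Lemma 3.7(ii) with $t=p=\lfloor N/2\rfloor$ and $n=\lfloor p/8\rfloor$. Then $\rho^2\le10p^4\le N^4$, so we may take
$$K=\big\lfloor\min\{\tfrac12\log_N\Lambda,\ (30\varepsilon)^{-2/3},\ p/2\}\big\rfloor\ge1.$$
For every $\Lambda\ge N^2$, this gives
$$\mathcal Q\ge cN^2\min\{\log_N\Lambda,\ \varepsilon^{-2/3},\ N\}.\tag{3.7}$$

For $\Lambda<N^2$, put $\nu=\min\{(\Lambda/\varepsilon)^{2/3},N\}$, so that $\Psi\le1/\varepsilon+3\nu$. Let $l=\lceil\log_2N\rceil$. Use Lemma 3.7(ii) with $t=2$, $n=\lfloor\nu/(100l)\rfloor$ and $p=4nl\le N/25$, and take $K=1$. Then $\sigma\rho=15\varepsilon\sqrt{160n}\,p\le\varepsilon\nu^{3/2}\le\Lambda$. □

## 4. Applications

### 4.1. Generalized split feasibility problem

Let $C_i\subset H_i$ be nonempty, closed and convex, and let $A_i$ be the normal cone of $C_i$. Every resolvent of $A_i$ is then the metric projection onto $C_i$. The numerators in (1.3) become $\operatorname{dist}(L_ix,C_i)^2$.

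**Theorem 4.1.** *Theorem 3.9 remains true when the instances are restricted to the feasibility problem $L_ix\in C_i$, $1\le i\le N$. It remains true even when all spaces have finite, but unrestricted, dimension and each $C_i$ is a point or the whole space.*

*Proof.* The upper bounds hold on every subclass. The instances of Lemma 3.5 have the stated form. □

**Remark 4.2.** The following observations delimit the lower bounds.

(i) *They persist if the individual norms $\|T_i\|$ are known exactly.* In Lemma 3.5 we have $\|T_1\|=1$, and all $\|T_i\|$ are bounded by a number $M$ independent of $B$. Add two coordinates to every space. Let $T_1$ vanish on them, and let $T_i(a,a')=(0,Ma)$ for $i\ge2$. Then $\|T_i\|=M$ for $i\ge2$, and the $\lambda_i$ are unchanged.

(ii) *The stagewise scaling is needed.* The proof of Theorem 3.3 uses the chain only through passes, and it is valid for a single constraint. Apply it to $x\mapsto(L_ix)_i$ and $A_1\times\dots\times A_N$, with the averaged inner product on the product space. With no knowledge of norms, $O(N/\varepsilon)$ calls then give the weaker guarantee
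$$\frac1N\sum_i\|(I-J_1^{A_i})L_ix\|^2\le\varepsilon^2R^2\max_i\lambda_i^2.$$

(iii) *Determinism is needed.* Perform $n$ steps (1.2) with independent uniformly random $i$, as in the randomized Kaczmarz method [20], leaving $x$ unchanged when $r_i=0$. A uniformly chosen one of the first $n$ iterates satisfies $\mathbb E\operatorname{Res}^2\le R^2/n$. So $O(N/\varepsilon^2)$ calls suffice in mean square.

## 5. Example

**Example 5.1.** Let $\varepsilon=N^{-1/4}$ with $N\ge30^4$. Table 1 lists the orders given by Theorem 3.9. For comparison, the guarantee for the averaged steps (1.2) is $O(N^{5/2})$.

Table 1. Optimal deterministic cost for $\varepsilon=N^{-1/4}$.

| Uncertainty $\Lambda$ | $1$ | $N^{1/2}$ | $N^2$ | $\infty$ |
|---|---|---|---|---|
| Order of $\mathcal Q$ | $N^{5/4}$ | $N^{3/2}$ | $N^2$ | $N^{13/6}$ |
| Case of Theorem 3.9 | (c) | (a) | (b) | (b) |

In particular, a polynomial loss already occurs when the norms are known within a factor $\sqrt N$.

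## 6. Conclusion

For deterministic methods, the residual (1.3) and $N\ge\varepsilon^{-2/3}$, not knowing the composite norms multiplies the optimal cost of problem (1.1) by a factor of order $N\varepsilon^{1/3}$. The quadratic dependence on the chain length in [12] is therefore shared by every deterministic norm-free method for this criterion.

Two gaps remain. For $\Lambda<N^2$ outside cases (a) and (c), our bounds differ by at most a factor of order $\log N$. For $\Lambda>N^N$ and $\varepsilon^{-1/3}<N<\varepsilon^{-2/3}$, Theorems 3.3 and 3.8(i) and inequality (3.7) give only
$$c(N^3+N/\varepsilon)\le\mathcal Q\le CN^2\varepsilon^{-2/3}.$$
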